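\documentclass[12pt,a4paper]{article}
\usepackage{fullpage}
\usepackage{amssymb,amsmath,amsthm}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\hf}{\widehat f}
\newcommand{\IB}{\bar I_{\mathrm B}}

\begin{document}

\title{\bf\Large Joint bounds of the interaction transforms of monotone set functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Grabisch and Miranda showed that the M\"obius, interaction and Banzhaf
interaction transforms of a normalized capacity have the same exact bounds at any
given set. We study how far these bounds can be improved when several sets are
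considered together. After each Banzhaf interaction is divided by its bound, the
$\ell_p$ norm of the resulting vector is bounded independently of the number of
elements if and only if $p>2$. For the two other transforms, no finite $p$ has
this property. We also find the limit of the joint range on a fixed number
$K\geqslant2$ of disjoint sets whose sizes tend to infinity. It is a cube for the
M\"obius transform, an explicit polytope for the interaction transform, and the
Euclidean ball for the Banzhaf interaction transform.
\end{abstract}

\noindent{\bf Keywords:} monotone set function, interaction, M\"obius inverse,
Fourier coefficient

\noindent AMS Classification: 05, 06, 91

\section{Introduction}
The M\"obius transform and the two interaction transforms are standard coordinate
systems for capacities \cite{gmr}. Grabisch and Miranda \cite{gm} determined the
range of each coordinate: at a set of $a$ elements, the largest absolute value
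over all normalized capacities is, in the three cases,
\[
\beta_a=\binom{a-1}{\lfloor(a-1)/2\rfloor}.
\]
Their motivation was model fitting, where these intervals form a box in which the
parameters are sought. The individual bounds cannot be improved, but the extremal
capacity depends on the set. This leaves open how many coordinates of one
capacity can be of the order of their bounds.

The aim of this paper is to answer this question. Our main result
(Theorem~\ref{th:main}) concerns the Banzhaf interactions, divided by their
bounds. By \cite{gm} this vector has $\ell_\infty$ norm at most $1$. We prove
that its $\ell_p$ norm is bounded by a constant depending only on $p$ for every
$p>2$, and that this fails for $p=2$. The largest possible number of sets
reaching a fraction $\theta$ of their bound is $\theta^{-2-o(1)}$ as
$\theta\to0$. If only sets that are large enough in terms of $\theta$ are
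counted, it is at most $\theta^{-2}$ (Section~\ref{sec:large}). In contrast,
arbitrarily many M\"obius coefficients, or arbitrarily many interactions, can be
almost extremal together (Section~\ref{sec:overlap}).

Banzhaf interactions are rescaled Fourier coefficients. In that language, we show
that any $K$ Fourier coefficients of a monotone function with values in $[-1,1]$
contribute at most $K^{o(1)}$ to its total influence $\sum_A|A|\hf(A)^2$. The
earlier estimates that we know for this contribution are $K$, from the individual
bounds, and $\sqrt n$ on $n$ elements, from the classical bound on the total
influence \cite{bt,od}. Neither limits the number of large coordinates
independently of $n$. Stronger conclusions are known under assumptions on the
whole function. A monotone Boolean function has total influence $O(\sqrt d)$ if
it has a decision tree (O'Donnell and Servedio \cite{os}) or a parity decision
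tree (Blais, Tan and Wan \cite{btw}) of depth $d$. It has degree $O(\log^2K)$ if
it has only $K$ nonzero Fourier coefficients (Montanaro and Osborne \cite{mo}).
Here nothing is assumed about the remaining coefficients.

\section{Preliminaries}
Let $N=\{1,\ldots,n\}$. A \textit{normalized capacity} is a nondecreasing map
$\mu:2^N\to[0,1]$ with $\mu(\varnothing)=0$ and $\mu(N)=1$. For disjoint sets
$A,B$ put
$\Delta_A\mu(B)=\sum_{C\subseteq A}(-1)^{|A\setminus C|}\mu(B\cup C)$. Let $\E_t$
denote the mean over a random $B\subseteq N\setminus A$ containing each element
independently with probability $t$. The \textit{M\"obius}, \textit{interaction}
and \textit{Banzhaf interaction} transforms are
\[
m^\mu(A)=\Delta_A\mu(\varnothing),\qquad
I^\mu(A)=\int_0^1\E_t\,\Delta_A\mu(B)\,dt,\qquad
I^\mu_{\mathrm B}(A)=\E_{1/2}\,\Delta_A\mu(B).
\]
(Evaluating the beta integrals gives the usual weights of $I^\mu$.) For
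$A\neq\varnothing$ and $a=|A|$, we write $\bar m^\mu(A)$, $\bar I^\mu(A)$ and
$\IB^\mu(A)$ for these numbers divided by $\beta_a$.

We use the following facts from \cite{gm}. Each of the three normalized
transforms has largest absolute value $1$ at $A$. For $1\leqslant s\leqslant a$,
the indicator of $\{B:|B\cap A|\geqslant s\}$ has its three transforms at $A$
equal to
\begin{equation}\label{eq:thr}
(-1)^{a-s}\binom{a-1}{s-1}.
\end{equation}
Taking $s=a/2+O(1)$ of either parity gives capacities $\mu_A^+$ and $\mu_A^-$
whose normalized transforms at $A$ tend to $1$ and $-1$ as $a\to\infty$.

We now recall some Fourier analysis (see \cite{od}). Identify $B\subseteq N$ with
the point $x\in\{-1,1\}^N$ such that $x_i=1$ exactly for $i\in B$. Unless stated
otherwise, $\E$ and $\|\cdot\|_s$ refer to the uniform probability. Put
$\chi_A=\prod_{i\in A}x_i$ and $\hf(A)=\E[f\chi_A]$. If $f=2\mu-1$, then
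$I_{\mathrm B}^\mu(A)=2^{a-1}\hf(A)$ for $A\neq\varnothing$. The usual estimates
of the central binomial coefficient give
\begin{equation}\label{eq:norm}
\IB^\mu(A)=\gamma_a\sqrt a\,\hf(A),\qquad\text{with }
1\leqslant\gamma_a\leqslant\sqrt2\text{ and }\lim_{a\to\infty}\gamma_a=\sqrt{\pi/2}.
\end{equation}

Throughout, a \textit{monotone function} is a nondecreasing map
$f:\{-1,1\}^N\to[-1,1]$. By Parseval's identity, $\sum_A\hf(A)^2\leqslant1$. Let
$D_if$ be half the difference between the values of $f$ at $x_i=1$ and at
$x_i=-1$. Then $0\leqslant D_if\leqslant1$, and, writing $\hf(i)$ for
$\hf(\{i\})$,
\begin{equation}\label{eq:der}
\hf(A)=\E[D_if\cdot\chi_{A\setminus\{i\}}],\qquad
|\hf(A)|\leqslant\E D_if=\hf(i)\qquad(i\in A).
\end{equation}
For $U\subseteq N$, fixing the coordinates outside $U$ at a uniform random point
$z$ gives a monotone function $f_z$ on $\{-1,1\}^U$, and
\begin{equation}\label{eq:res}
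\E_z\,\widehat{f_z}(S)^2=\sum_{A:\,A\cap U=S}\hf(A)^2\qquad(S\subseteq U).
\end{equation}
Finally, we need Bonami's two-point inequality \cite{bon}: for real $\alpha,\alpha'$
and $q\geqslant2$,
\begin{equation}\label{eq:bon}
\Big(\frac{|\alpha+\alpha'|^q+|\alpha-\alpha'|^q}{2}\Big)^{2/q}
\leqslant\alpha^2+(q-1)\alpha'^2.
\end{equation}

\section{Joint bounds of the Banzhaf interaction transform}
For $0<\theta\leqslant1$, let $\nu(\theta)$ be the supremum, over all $n$ and all
normalized capacities $\mu$, of the number of nonempty sets $A$ with
$|\IB^\mu(A)|\geqslant\theta$. Our main result is the following.

\begin{theorem}\label{th:main}
\begin{enumerate}
\item[(i)] There is an absolute constant $C$ such that, for any $n$, any
normalized capacity $\mu$, any $K\geqslant3$ and any family $\F$ of at most $K$
nonempty sets,
\[
\sum_{A\in\F}\IB^\mu(A)^2\leqslant C\exp\big(3(\ln K)^{3/4}\ln\ln K\big).
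\]
\item[(ii)] There is an absolute constant $c>0$ such that, as $\theta\to0$,
\[
c\,\theta^{-2}\ln(1/\theta)\leqslant\nu(\theta)\leqslant\theta^{-2-o(1)}.
\]
\item[(iii)] For $0<p<\infty$, the sum $\sum_{A\neq\varnothing}|\IB^\mu(A)|^p$ is
bounded uniformly in $n$ and $\mu$ if and only if $p>2$.
\end{enumerate}
\end{theorem}

For real $K\geqslant1$, let $R(K)$ be the supremum of $\sum_{A\in\F}|A|\hf(A)^2$
over all $n$, all monotone functions $f$ and all families with $|\F|\leqslant K$.
By (\ref{eq:der}), $|A|\hf(A)^2\leqslant\sum_{i\in A}\hf(i)^2\leqslant1$.
Together with the example $f=x_1$, this gives $1\leqslant R(K)\leqslant K$. By
(\ref{eq:norm}), part (i) is a bound on $R(K)$.

We prove it by induction on $K$, using two lemmas. The first one allows us to
discard all but $K$ elements of $N$. Its orthogonality argument is close to those
of \cite{os,btw}. We view sets as vectors over $\mathbb F_2$, and call
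$J\subseteq N$ \textit{free} for $\F$ if no nonempty set in the linear span of
$\F$ is contained in $J$.

\begin{lemma}\label{lem:free}
Let $f$ be a monotone function and let $J$ be free for $\F$. Put
\[
G_i=\Big|\sum_{A\in\F,\,A\ni i}\hf(A)\chi_A\Big|,\qquad
W=\sum_{A\in\F}|A\cap J|\,\hf(A)^2=\sum_{i\in J}\E G_i^2.
\]
Then $(x_i)_{i\in J}$ is independent of $(G_i)_{i\in J}$, and
$W\leqslant\E\big|\sum_{i\in J}x_iG_i\big|$. Moreover, $W\leqslant1$.
\end{lemma}
\begin{proof}
We have $\E[\chi_U\chi_V]=0$ whenever $\varnothing\neq U\subseteq J$ and $V$ is
in the span of $\F$. Hence $(x_i)_{i\in J}$ is independent of
$(\chi_A)_{A\in\F}$, and so of the $G_i$. Since $D_if\geqslant0$ and $G_i$ does
not depend on the coordinate $x_i$, (\ref{eq:der}) gives
\[
W\leqslant\sum_{i\in J}\E[D_if\cdot G_i]=\E\Big[f\sum_{i\in J}x_iG_i\Big]
\leqslant\E\Big|\sum_{i\in J}x_iG_i\Big|.
\]
By independence, $\sum_{i\in J}x_iG_i$ has second moment $W$. Thus
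$W\leqslant\sqrt W$.
\end{proof}

The second lemma is the main step. It extends the inequality
$\hf(A)^2\leqslant\hf(i)^2$ from one set to a whole family of well separated
sets. In the rest of this section we put
\[
\ell=\ln K,\qquad\varphi(\ell)=\ell^{3/4}\ln\ell,\qquad L=e^{3\sqrt\ell},\qquad
d_Z(A,B)=|(A\triangle B)\cap Z|.
\]

\begin{lemma}\label{lem:sep}
The following holds when $K$ exceeds an absolute constant. Let $f$ be a monotone
function, and let $Z\subseteq N$ and $w\in[1/K,1]$ satisfy $\hf(j)\leqslant w$
for all $j\in Z$. Let $\G$ be a family of at most $K$ sets, with
$d_Z(A,B)\geqslant L$ for distinct $A,B\in\G$. Then
\[
\sum_{A\in\G,\,A\ni i}\hf(A)^2\leqslant e^{2\varphi(\ell)}w^2\qquad(i\in Z).
\]
\end{lemma}
\begin{proof}
We may assume that $\G$ is nonempty and that all its members contain $i$. Put
$Q=\sum_{A\in\G}\hf(A)\chi_A$. By (\ref{eq:der}) and the Cauchy--Schwarz
inequality,
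\[
\E Q^2=\E[D_if\cdot x_iQ]\leqslant\big(w\,\E[D_if\cdot Q^2]\big)^{1/2}.
\]
It is therefore enough to prove
\begin{equation}\label{eq:goal}
\E[D_if\cdot Q^2]\leqslant e^{2\varphi(\ell)}\,w\,\E Q^2.
\end{equation}
We use the parameters $u=\exp(\ell^{1/4})$, $\tau=u\ell$ and $s=1+1/\ell$.

\medskip\noindent\textit{Step 1: a random tree.}
We split $\G$ repeatedly until only single sets remain. Consider a subfamily
$\mathcal H$ with at least two members. Call $j\in Z$ \textit{active} if it
belongs to some but not all members of $\mathcal H$. An active element splits
$\mathcal H$ into two nonempty parts, and by separation there are at least $L$
active elements.
\begin{itemize}
\item If some active element produces a part with at most $|\mathcal H|/u$
members, we split on the first such element. We call the split
\textit{unbalanced} and this part \textit{small}.
\item Otherwise we split on an active element drawn uniformly at random, and call
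the split \textit{balanced}.
\end{itemize}
No element is used twice along a branch, and $i$ is never used. On the branch
leading to $A$, let $r_A$ be the number of moves into a small part, and let $T_A$
be the set of elements used in balanced splits. A move into a small part divides
the size of the family by at least $u$. A balanced split multiplies it by at most
$1-1/u$. Hence
\begin{equation}\label{eq:depth}
r_A\leqslant\ell^{3/4},\qquad|T_A|\leqslant\tau.
\end{equation}

\medskip\noindent\textit{Step 2: an inequality for a fixed tree.}
For $g\geqslant0$ on the cube, let $g_T(x)$ be the maximum of $g$ over the points
that agree with $x$ outside $T$. We claim that for every $g\geqslant0$,
\begin{equation}\label{eq:tree}
\E[gQ^2]\leqslant\sum_{A\in\G}\hf(A)^2\,(2\ell+1)^{r_A}\,\|g_{T_A}\|_s.
\end{equation}
We use induction on the tree. For a single set, the claim follows from
$\E g\leqslant\|g\|_s$. Otherwise let the root split on $j$, and write
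$Q=Q'+Q''$ according to the two parts. One of $Q',Q''$ does not involve $x_j$,
and the other is $x_j$ times a function that does not involve $x_j$. Let
$\E^{(j)}$ denote the mean over $x_j$ alone.

If the split is balanced, we use
\[
\E^{(j)}[gQ^2]\leqslant g_{\{j\}}\,\E^{(j)}Q^2=g_{\{j\}}\,(Q'^2+Q''^2)
\]
and apply the induction hypothesis to both parts with the function $g_{\{j\}}$.
This gives (\ref{eq:tree}), since $(g_{\{j\}})_T=g_{T\cup\{j\}}$.

If the split is unbalanced, let $Q''$ correspond to the small part, and put
$g'=(\E^{(j)}g^s)^{1/s}$. The exponent conjugate to $s$ is $\ell+1$. H\"older's
inequality and (\ref{eq:bon}) with $q=2\ell+2$ give
\[
\E^{(j)}[gQ^2]\leqslant g'\cdot\big(Q'^2+(2\ell+1)Q''^2\big).
\]
We apply the induction hypothesis with $g'$. For $j\notin T$ we have
$(g'_T)^s\leqslant\E^{(j)}(g_T)^s$, because a maximum of means is at most the
mean of the maxima. Hence $\|g'_T\|_s\leqslant\|g_T\|_s$, and (\ref{eq:tree})
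follows.

\medskip\noindent\textit{Step 3: the use of monotonicity.}
Take now $g=D_if$. Fix $A\in\G$ and write $T=T_A$. Let $x^+$ and $x^-$ be
obtained from $x$ by setting all coordinates in $T\cup\{i\}$ to $1$ and to $-1$.
By monotonicity, $g_T(x)\leqslant\frac12(f(x^+)-f(x^-))$. Taking the mean over
$x$,
\begin{equation}\label{eq:odd}
\E g_T\leqslant\sum_{S\subseteq T}\hf(S^*),
\end{equation}
where $S^*$ is whichever of $S$ and $S\cup\{i\}$ has odd size.

For $S\subseteq Z\setminus\{i\}$, let $\pi(S)$ be the probability over the tree
that $S\subseteq T$. For every $k\geqslant0$,
\begin{equation}\label{eq:spread}
\sum_{|S|=k}\pi(S)\leqslant\tau^k,\qquad\max_{|S|=k}\pi(S)\leqslant(\tau/L)^k.
\end{equation}
The first inequality follows from $|T|\leqslant\tau$. For the second, there are
at most $\tau^k$ ways to prescribe at which balanced split of the branch each
element of $S$ is drawn. Given the past, each draw yields a prescribed element
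with probability at most $1/L$.

Put $h=\lceil\sqrt\ell\rceil$. For large $K$ we have
$\tau^2/L\leqslant e^{-2\sqrt\ell}$. Average (\ref{eq:odd}) over the tree. For
$|S|<h$ we use $|\hf(S^*)|\leqslant w$, which holds by (\ref{eq:der}) because
$\varnothing\neq S^*\subseteq Z$. For $|S|\geqslant h$ we use the Cauchy--Schwarz
inequality and Parseval's identity, the map $S\mapsto S^*$ being injective. With
(\ref{eq:spread}), this yields
\[
\E_{\rm tree}\,\E g_T\leqslant
w\sum_{k<h}\tau^k+\Big(\sum_{k\geqslant h}(\tau^2/L)^k\Big)^{1/2}
\leqslant w\tau^h+\frac2K\leqslant3\tau^hw.
\]
As $0\leqslant g\leqslant1$, we have $\|g_T\|_s\leqslant(\E g_T)^{1/s}$. Also
$w^{1/s}\leqslant wK^{1/(\ell+1)}\leqslant ew$. By Jensen's inequality,
$\E_{\rm tree}\|g_T\|_s\leqslant3e\tau^hw$. Averaging (\ref{eq:tree}) and using
(\ref{eq:depth}), we get
\[
\E[D_if\cdot Q^2]\leqslant3e\,\tau^h(2\ell+1)^{\ell^{3/4}}\,w\,\E Q^2.
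\]
The factor in front of $w$ has logarithm $\varphi(\ell)+O(\ell^{3/4})$. This
proves (\ref{eq:goal}) for large $K$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
(i) Let $K$ be large, let $f$ be a monotone function and $|\F|\leqslant K$. Put
$M=\exp(\ell^{3/4})$. By the \textit{contribution} of $Z\subseteq N$ we mean
$\sum_{A\in\F}|A\cap Z|\hf(A)^2$. We have to bound the contribution of $N$.

Let $Y$ be the set of pivot positions of an echelon basis of the span of $\F$.
Then $|Y|\leqslant K$ and $N\setminus Y$ is free for $\F$. By
Lemma~\ref{lem:free}, $N\setminus Y$ contributes at most $1$. By (\ref{eq:der}),
the elements $i\in Y$ with $\hf(i)\leqslant1/K$ contribute at most
$K\cdot K\cdot K^{-2}=1$. The remaining elements are covered by at most $2\ell$
sets of the form
\[
Z=\{i\in Y:\ w/2<\hf(i)\leqslant w\},\qquad
w\in\{1,\tfrac12,\tfrac14,\ldots\},\quad w>1/K.
\]
Fix one of them. Parseval's identity gives $|Z|w^2\leqslant4$. Call $A\in\F$
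\textit{crowded} if more than $M$ sets $B\in\F$, including $A$ itself, satisfy
$d_Z(A,B)<L$.

A greedy colouring divides the sets that are not crowded into at most $M$
families satisfying the hypothesis of Lemma~\ref{lem:sep}. Their share of the
contribution of $Z$ is thus at most
$M|Z|e^{2\varphi(\ell)}w^2\leqslant4Me^{2\varphi(\ell)}$.

The crowded sets will be merged by a random restriction. Choose a maximal family
$\mathcal C$ of crowded sets at pairwise distance $d_Z$ at least $2L$. The open
balls of radius $L$ around them are disjoint, so $|\mathcal C|\leqslant K/M$. For
each crowded $A$, choose $A'\in\mathcal C$ with $d_Z(A,A')<2L$. Let
$U\subseteq Z$ contain each element independently with probability $1/(4L)$. The
event $A\cap U=A'\cap U$ has probability at least $1/2$, and it is independent of
$U\cap A\cap A'$. If $|A\cap Z|\geqslant4L$, then
$|A\cap A'\cap Z|\geqslant|A\cap Z|/2$, and so
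\[
\E_U\big[\,|A\cap U|\,\mathbf 1_{A\cap U=A'\cap U}\big]\geqslant\frac{|A\cap Z|}{16L}.
\]
On the other hand, for fixed $U$ the family
$\mathcal C_U=\{B\cap U:B\in\mathcal C\}$ has at most $K/M$ members. By
(\ref{eq:res}),
\[
\sum_{A\text{ crowded}}|A\cap U|\,\mathbf 1_{A\cap U=A'\cap U}\,\hf(A)^2
\leqslant\E_z\sum_{S\in\mathcal C_U}|S|\,\widehat{f_z}(S)^2\leqslant R(K/M).
\]
The sets with $|A\cap Z|<4L$ account for at most $4L$, by Parseval's identity.
The share of the crowded sets is therefore at most
$4L+16L\,R(K/M)\leqslant20L\,R(K/M)$.

Summing all the contributions, we obtain for large $K$
\begin{equation}\label{eq:rec}
R(K)\leqslant2+2\ell\big(4Me^{2\varphi(\ell)}+20L\,R(K/M)\big)
\leqslant\tfrac12e^{3\varphi(\ell)}+e^{4\sqrt\ell}R(K/M).
\end{equation}
By concavity of $\ell\mapsto\ell^{3/4}$, we have
$\varphi(\ell)-\varphi(\ell-\ell^{3/4})\geqslant\frac34\sqrt\ell\,\ln\ell$. Hence
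there is $K_0$ such that for $K>K_0$, (\ref{eq:rec}) holds,
$3\leqslant K/M\leqslant K/2$, and
\[
e^{4\sqrt\ell}\,e^{3\varphi(\ell-\ell^{3/4})}\leqslant\tfrac12e^{3\varphi(\ell)}.
\]
Starting from $R(K)\leqslant K_0$ for $3\leqslant K\leqslant K_0$, induction gives
\begin{equation}\label{eq:R}
R(K)\leqslant K_0\,e^{3\varphi(\ln K)}\qquad(K\geqslant3).
\end{equation}
By (\ref{eq:norm}), this proves (i) with $C=2K_0$.

\medskip
(ii) If $K$ sets satisfy $|\IB^\mu(A)|\geqslant\theta$, then (i) gives
$K\theta^2\leqslant C_\varepsilon K^\varepsilon$ for every $\varepsilon>0$. This
is the upper bound. For the lower bound we use the tribes function of Ben-Or and
Linial \cite{bl}. Divide $N$ into $2^k$ blocks of $k$ elements, and let
$\mu(B)=1$ if $B$ contains a block, and $\mu(B)=0$ otherwise. For $f=2\mu-1$ and
a nonempty subset $A$ of a block,
\[
\hf(A)=2^{1-k}(1-2^{-k})^{2^k-1}\geqslant2^{1-k}/e.
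\]
At least $4^k/2$ such sets have $|A|\geqslant k/2$. By (\ref{eq:norm}), they
satisfy $\IB^\mu(A)\geqslant\theta_k:=\sqrt k\,2^{-k-1}$. Thus
$\nu(\theta_k)\geqslant k/(8\theta_k^2)$. The lower bound follows, since $\nu$ is
nonincreasing, $\theta_{k+1}\geqslant\theta_k/2$ and $\ln(1/\theta_k)=O(k)$.

\medskip
(iii) By (i), the $K$th largest of the numbers $|\IB^\mu(A)|$ is at most
$K^{-1/2+o(1)}$, uniformly in $n$ and $\mu$. This gives a uniform bound for
$p>2$. For $p\leqslant2$, (ii) shows that $\theta^p\nu(\theta)$ is unbounded.
\end{proof}

The following is an immediate consequence of (\ref{eq:R}).
\begin{corollary}
For every $\varepsilon>0$ there is $C_\varepsilon$ with the following property.
If $f:\{-1,1\}^N\to[-1,1]$ is monotone and all members of $\F$ have at least
$k\geqslant1$ elements, then
$\sum_{A\in\F}\hf(A)^2\leqslant C_\varepsilon|\F|^\varepsilon/k$.
\end{corollary}

\begin{remark}
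Theorem~\ref{th:main} determines the critical exponent, but not the exact order
of $R(K)$. The tribes function gives $R(K)\geqslant c'\ln K$ for some $c'>0$, and
we do not know whether $R(K)=O(\ln K)$. Two of the tools in the proof are
classical. The combination of H\"older's and Bonami's inequalities goes back to
Kahn, Kalai and Linial \cite{kkl}, and the use of (\ref{eq:res}) with a random
$U$ to Linial, Mansour and Nisan \cite{lmn}.
\end{remark}

\begin{remark}
For a symmetric capacity all sets of a given size have the same Banzhaf
interaction, so Theorem~\ref{th:main}(i) forces $\IB^\mu(A)$ to be small when
$\binom na$ is large. The last clause of Proposition~2 in the arXiv version of
\cite{gm}, according to which $p$-symmetric capacities attain the general bounds
of $I$ and $I_{\mathrm B}$, is therefore not valid. This is already visible on
singletons, where symmetry gives $I^\mu(\{i\})=1/n$ and
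$I^\mu_{\mathrm B}(\{i\})\leqslant n^{-1/2}$.
\end{remark}

\section{Exact joint bounds for large sets}\label{sec:large}
When the number of sets is fixed and their sizes grow, the right-hand side of
Theorem~\ref{th:main}(i) can be replaced by $1+o(1)$. The bound of \cite{gm} on a
single term then holds, asymptotically, for the whole sum.

\begin{theorem}\label{th:ball}
For any $K$ and $\varepsilon>0$ there is $k$ such that, for any $n$, any
normalized capacity $\mu$ and any distinct sets $A_1,\ldots,A_K$ with at least
$k$ elements each,
\[
\sum_{j=1}^K\IB^\mu(A_j)^2\leqslant1+\varepsilon.
\]
\end{theorem}
\begin{proof}
Put two elements of $N$ in the same class if they belong to the same sets $A_j$.
There are at most $2^K$ classes. Remove one element from each class of size
greater than $\sqrt k$, and let $J$ be the union of the resulting sets
$J_1,J_2,\ldots$ Every set in the span of $\F=\{A_1,\ldots,A_K\}$ is a union of
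classes, so $J$ is free for $\F$. Moreover $|A_j\setminus J|\leqslant2^K\sqrt k$.

Apply Lemma~\ref{lem:free} to $f=2\mu-1$. The function $G_i$ depends only on the
class of $i$. Conditionally on the $G_i$, we thus have
\[
\sum_{i\in J}x_iG_i=\sum_hc_h\xi_h,\qquad
\xi_h=|J_h|^{-1/2}\sum_{i\in J_h}x_i,\qquad\sum_hc_h^2=\sum_{i\in J}G_i^2,
\]
where the $c_h$ are constants and the signs $x_i$ are independent and uniform. By
the central limit theorem, as $k\to\infty$ the $\xi_h$ can be coupled with
independent standard Gaussian variables at distance $o(1)$ in $L^1$. There are at
most $2^K$ of them, so
\[
W\leqslant\big(\sqrt{2/\pi}+o(1)\big)\,\E\Big(\sum_{i\in J}G_i^2\Big)^{1/2}
\leqslant\big(\sqrt{2/\pi}+o(1)\big)\sqrt W.
\]
Hence $W\leqslant2/\pi+o(1)$. We conclude by (\ref{eq:norm}), since
$|A_j\cap J|=(1-o(1))|A_j|$.
\end{proof}

The next result shows that this inequality is exact, and compares the three
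transforms. The \textit{joint range} of a normalized transform on
$A_1,\ldots,A_K$ is the set of vectors of its values at these sets, as $\mu$ runs
over the normalized capacities. It is a convex subset of $[-1,1]^K$.

\begin{theorem}\label{th:range}
Fix $K\geqslant2$, and let $A_1,\ldots,A_K\subseteq N$ be pairwise disjoint. As
$\min_j|A_j|\to\infty$, the joint ranges converge in Hausdorff distance to the
sets given in Table~\ref{tab}.
\end{theorem}

\begin{table}[htb]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|l|}\hline
transform & limit of the joint range\\ \hline
M\"obius & $\{y\in\mathbb R^K:|y_j|\leqslant1\text{ for all }j\}$\\ \hline
interaction & $\{y\in\mathbb R^K:|y_j|+|y_l|\leqslant1\text{ for all }j\neq l\}$\\ \hline
Banzhaf interaction & $\{y\in\mathbb R^K:y_1^2+\cdots+y_K^2\leqslant1\}$\\ \hline
\end{tabular}
\caption{Joint ranges of the normalized transforms on $K$ large disjoint sets}
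\label{tab}
\end{table}

\begin{proof}
By convexity and compactness, it suffices to show in each case that the joint
range lies within $o(1)$ of the announced set, and that it approaches every
extreme point of this set. Put $a_j=|A_j|$.

\medskip\noindent\textit{M\"obius transform.}
For $\sigma\in\{-1,1\}^K$, let $\mu_j$ be $\mu^+_{A_j}$ or $\mu^-_{A_j}$
according to the sign $\sigma_j$, and let $\mu_\sigma=\max_j\mu_j$. Then
\begin{equation}\label{eq:or}
\Delta_{A_j}\mu_\sigma(B)=m^{\mu_j}(A_j)\prod_{l\neq j}(1-\mu_l(B)).
\end{equation}
Taking $B=\varnothing$ gives $\bar m^{\mu_\sigma}(A_j)\to\sigma_j$.

\medskip\noindent\textit{Interaction transform.}
The polytope in the table is the convex hull of the cube
$[-\frac12,\frac12]^K$ and of the unit coordinate vectors $\pm e_j$. Indeed, if
one of its points has, say, $y_1>1/2$, then $y=(2y_1-1)e_1+(2-2y_1)v$ with $v$ in
this cube. The capacities $\mu^\pm_{A_j}$ approach $\pm e_j$. The mean under
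$\E_t$ of the product in (\ref{eq:or}) tends to $1$ for $t<1/2$ and to $0$ for
$t>1/2$. Hence $\mu_\sigma$ approaches $\sigma/2$.

It remains to prove $|\bar I^\mu(A_1)|+|\bar I^\mu(A_2)|\leqslant1+o(1)$. Fix
$0<\delta<1/2$ and put $p_\pm=\frac12\pm\delta$. For disjoint $A,B$, let
$\omega(s)$ be the mean of $\mu(B\cup C)$ over the sets $C\subseteq A$ of size
$s$. The increments $\omega_s=\omega(s)-\omega(s-1)$ are nonnegative with sum at
most $1$, and (\ref{eq:thr}) gives
\[
\Delta_A\mu(B)=\sum_{s=1}^a\omega_s(-1)^{a-s}\binom{a-1}{s-1}.
\]
Let $C_\pm\subseteq A$ contain each element independently with probability
$p_\pm$. As $a\to\infty$, uniformly in $s$,
\[
\binom{a-1}{s-1}\Big/\beta_a\leqslant
\PP(|C_+|\geqslant s)-\PP(|C_-|\geqslant s)+o(1).
\]
Indeed, the difference of probabilities is nonnegative, and it tends to $1$ if
$|s/a-\frac12|\leqslant\delta/2$. For the other $s$ the left-hand side tends to
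$0$. It follows that
\[
|\Delta_A\mu(B)|/\beta_a\leqslant\E\mu(B\cup C_+)-\E\mu(B\cup C_-)+o(1).
\]
Let $F(p,p',t)$ be the mean of $\mu$ when elements are chosen independently, with
probability $p$ in $A_1$, $p'$ in $A_2$, and $t$ elsewhere. Put
\[
F_1(t)=F(p_+,t,t)-F(p_-,t,t),\qquad F_2(t)=F(t,p_+,t)-F(t,p_-,t).
\]
We have shown that $|\bar I^\mu(A_j)|\leqslant\int_0^1F_j(t)\,dt+o(1)$ for
$j=1,2$. For $t\leqslant p_-$ and $t'=1-t$ we have, coordinatewise,
\[
(p_-,t,t)\leqslant(p_+,t,t)\leqslant(t',p_-,t')\leqslant(t',p_+,t').
\]
Since $F$ is nondecreasing with values in $[0,1]$, this gives
$F_1(t)+F_2(1-t)\leqslant1$. Exchanging $A_1$ and $A_2$ gives the same for
$t\geqslant p_+$. Hence $\int_0^1(F_1+F_2)\leqslant1+2\delta$, and $\delta$ is
arbitrary.

\medskip\noindent\textit{Banzhaf interaction transform.}
By Theorem~\ref{th:ball}, we only have to approach a given unit vector $y$.
Choose $\eta_j\in\{0,1\}$ with $y_j=(-1)^{a_j+\eta_j}|y_j|$, and put
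$v_j(B)=2\lfloor(|B\cap A_j|+\eta_j)/2\rfloor$. Let $\mu(B)=1$ if
\[
\sum_{j=1}^K|y_j|\,\frac{2v_j(B)-a_j}{\sqrt{a_j}}>0,
\]
and $\mu(B)=0$ otherwise. This is a normalized capacity as soon as all
$a_j\geqslant3$. Let $f=2\mu-1$ and $i\in A_j$. If $D_if$ is nonzero at $B$, then
$|B\cap A_j\setminus\{i\}|+\eta_j$ is odd, and so
$\chi_{A_j\setminus\{i\}}=(-1)^{a_j+\eta_j}$ there. By (\ref{eq:der}),
$\hf(A_j)=(-1)^{a_j+\eta_j}\hf(i)$ for every $i\in A_j$.

Put $\xi_j=a_j^{-1/2}\sum_{i\in A_j}x_i$, which differs from
$(2v_j-a_j)/\sqrt{a_j}$ by at most $2/\sqrt{a_j}$. With independent standard
Gaussian variables $g_l$, the central limit theorem gives
\[
\sqrt{a_j}\,\hf(i)=\E[f\xi_j]\longrightarrow
\E\Big[g_j\,\mathrm{sign}\Big(\sum_l|y_l|g_l\Big)\Big]=\sqrt{2/\pi}\,|y_j|.
\]
By (\ref{eq:norm}), $\IB^\mu(A_j)\to y_j$.
\end{proof}

\begin{corollary}
For $0<\theta<1$ and $k$ large enough in terms of $\theta$, a normalized capacity
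has at most $\lfloor\theta^{-2}\rfloor$ sets $A$ with $|A|\geqslant k$ and
$|\IB^\mu(A)|\geqslant\theta$. If $\theta^{-2}$ is not an integer, this number is
attained for some $n$ and $\mu$.
\end{corollary}
\begin{proof}
Put $K=\lfloor\theta^{-2}\rfloor$. Since $(K+1)\theta^2>1$, the bound follows
from Theorem~\ref{th:ball}. If $\theta^{-2}$ is not an integer, then
$K^{-1/2}>\theta$, and we apply Theorem~\ref{th:range} to
$y=(K^{-1/2},\ldots,K^{-1/2})$. For $K=1$ we use $\mu_A^+$ instead.
\end{proof}

\section{The M\"obius and interaction transforms on overlapping sets}
\label{sec:overlap}
Since $K$ is arbitrary in Theorem~\ref{th:range}, the analogue of
Theorem~\ref{th:main}(iii) for $\bar m$ and $\bar I$ fails for every finite $p$.
For the M\"obius transform, (\ref{eq:thr}) even shows that one symmetric
threshold capacity is extremal at all sets of a given size. For the interaction
transform, Theorem~\ref{th:range} leaves a constraint on large disjoint sets. We
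show that it disappears for suitable overlapping sets.

\begin{proposition}
For any $K$ and $\varepsilon>0$ there are $n$ and distinct sets
$A_1,\ldots,A_K\subseteq N$, of equal and arbitrarily large size, with the
following property. For every $\sigma\in\{-1,1\}^K$, some normalized capacity
$\mu$ satisfies $\sigma_j\bar I^\mu(A_j)\geqslant1-\varepsilon$ for all $j$.
\end{proposition}
\begin{proof}
Let $N$ be the disjoint union of a set $C$ of size $4c$ and of sets
$B_1,\ldots,B_K$ of size $b$, and put $A_j=C\cup B_j$. For
$Y\subseteq N\setminus C$, let $j(Y)$ be the first index minimizing
$\big||Y\cap B_j|-b/2\big|$. Define $h(Y)\in\{0,1\}$ by
\[
(-1)^{h(Y)}=\sigma_{j(Y)}(-1)^{|B_{j(Y)}\setminus Y|}.
\]
For $X\subseteq C$, let $\mu(X\cup Y)=1$ if $|X|\geqslant2c-2|Y|-h(Y)$, and
$\mu(X\cup Y)=0$ otherwise. Since $2|Y|+h(Y)$ increases with $Y$, this is a
normalized capacity for large $c$.

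Fix $b$ and let $c\to\infty$. By (\ref{eq:thr}),
$\Delta_C\mu(Y)/\beta_{4c}\to(-1)^{h(Y)}$. Also
$\beta_{4c+b}/\beta_{4c}\to2^b$. Therefore
\[
\bar I^\mu(A_j)\longrightarrow\int_0^1\E\,(-1)^{|B_j\setminus Y|+h(Y)}\,dt,
\]
where $Y$ contains the elements of $B_j$ with probability $1/2$ and those of the
other $B_l$ with probability $t$, independently. For $t\neq1/2$, the probability
that $j(Y)=j$ tends to $1$ as $b\to\infty$. The integral then tends to
$\sigma_j$. It suffices to choose first $b$, then $c$, large enough.
\end{proof}

\end{document}
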